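\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Sum}{\textsc{Sum}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Latency of Decentralized Federated Learning\\ over Unknown Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a factor $N^{o(1)}$, the number of channel uses that $N$ wireless devices need to solve a strongly-convex learning problem when they start without channel state information. The devices occupy a planar region of area $N$ and communicate under a peak power constraint, over Rayleigh fading with pathloss exponent $\alpha\ge2$. One formula covers every coherence time, from two symbols to static channels, and every model dimension up to about $N$. For fixed dimension and coherence time, the optimal latency is $N^{o(1)}$ if $\alpha\le3$, about $N^{\alpha-3}$ if $3<\alpha<7/2$, and about $\sqrt N$ otherwise. Static unknown channels have transitions at $\alpha=3$, $7/2$, $4$ and $5$. The converse holds for all interactive protocols, including those that learn the channels through pilots, feedback or reciprocity. The matching algorithm pools over-the-air measurements that individually lie far below the noise floor. As a consequence, non-coherent energy detection attains the optimal exponent under fast fading and, for fixed dimension and $\alpha\le7/2$, at every coherence time.
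\end{abstract}

\section{Introduction}
In decentralized federated learning, $N$ devices with no server seek
\begin{equation}\tag{P}\label{P}
\mathbf w^*=\argmin_{\mathbf w\in\mathbb R^d}\ F(\mathbf w)\triangleq\frac1N\sum_{i=1}^Nf_i(\mathbf w),
\end{equation}
where only node $i$ has access to the loss $f_i$. On a wired graph, methods such as Decentralized Gradient Descent (DGD) \cite{Yuan} alternate local gradient steps with neighbor averaging. Their speed depends on a spectral gap, and the diameter of the graph is a lower bound for every method \cite{Scaman}.

A wireless network has no given graph. Each receiver hears all transmitters at once, through gains that it does not know. Michelusi's Non-Coherent Over-The-Air DGD (NCOTA-DGD) \cite{Source,Journal} makes use of this fact. Nodes transmit orthogonal preambles together, receivers measure energies, and the pathloss supplies the mixing weights. The motivation is that acquiring channel state information (CSI) may cost too much time in a large network.

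This raises two questions. \emph{How fast can any protocol solve \eqref{P}, if it must pay for all the CSI that it uses? When is non-coherent reception enough to reach that speed?} Standard converses do not answer them. The graph of nonzero gains has diameter one. A fixed cut through the network is crossed by about $\sqrt N$ strong links, so its capacity does not explain why a single bit should be slow.

We answer the first question up to a factor $N^{o(1)}$. For a network that is $n\approx\sqrt N$ hops wide, with coherence time $T$, the optimal latency is $d+\Phi$, where
\begin{equation}\label{Phi}
\Phi\triangleq\min_{1\le s\le n/\sqrt d}\ \max\Big\{\frac ns,\ \ ns^{\alpha-5},\ \ \frac{ns^{2\alpha-7}}T,\ \ \sqrt{ns^{2\alpha-7}}\Big\}.
\end{equation}
Here $s$ is the side of the clusters that act as relays. The upper bound comes from an algorithm that we call Pooled Over-The-Air Gradient Descent (POTA-GD). The lower bound comes from a speed limit on information in networks that learn their channels while communicating. For the second question, the formula identifies broad regimes in which energy detection alone is optimal.

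Work that followed \cite{Source} has treated external interference \cite{Interference}, power control for consensus \cite{Deng} and unbiased energy encodings \cite{Dahl}. These papers analyze particular families of schemes. The closest work on scaling is the hierarchical averaging of Nokleby et al.\ \cite{Nokleby} and the collaborative broadcast of Schindelhauer et al.\ \cite{Broadcast}. Both discard signals below a reception threshold. The time lower bound of \cite{Nokleby}, where power is adjustable, is a constant, and \cite{Broadcast} treats $\alpha=2$. Signals below the threshold are what determine \eqref{Phi}. The information-theoretic bounds on computation time in \cite{Ayaso,Xu} concern networks of point-to-point channels.

We draw on several existing ideas. Recursive cooperation among clusters is from \cite{Ozgur,Nokleby}, and our routing of vectors is a mesh version of recursive halving \cite{Thakur}. The low-SNR behavior of a single unknown fading link is studied in \cite{Medard,Zheng}. Grouping interactions by range follows the proof of the light cone for quantum systems with power-law interactions \cite{Tran}, which suggested our approach. Replacing weak channels by erasures is in the spirit of \cite{PW} and, for interactive systems, of \cite{LM}. The multiscale sparsity argument goes back to \cite{Gacs}. Our proofs do not invoke the theorems of these papers.

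Sec.~\ref{model} gives the model and the algorithm. Sec.~\ref{analysis} states the main theorem, Sec.~\ref{eval} evaluates it, and Sec.~\ref{concl} concludes. The proofs are in the Appendix.

\emph{Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $x^+=\max\{x,0\}$. We write $A\lesssim B$ if $A\le(\ln n)^CB$ for all large $n$. Constants depend only on the parameters fixed in Theorem~\ref{main}.

\section{System Model and POTA-GD}\label{model}
The region is an $n\times n$ array of cells, with $n$ a power of two. Each cell holds between $1$ and $\beta$ nodes, so $n^2\le N\le\beta n^2$. Let $D_{ij}$ be the sup-norm distance between the cells of nodes $i$ and $j$. An \emph{$s$-box} is a square of the regular partition of the array into $s\times s$ squares, clipped at the boundary if necessary.

In symbol $k$, node $j$ either transmits $x_{j,k}\in\mathbb C$ with $|x_{j,k}|\le1$, or listens and sets $x_{j,k}=0$. A listening node receives
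\begin{equation}
y_{i,k}=\sum_{j\ne i}h_{ij}^kx_{j,k}+z_{i,k},\qquad h_{ij}^k\sim\CN(0,\Lambda_{ij}),
\end{equation}
with independent noise $z_{i,k}\sim\CN(0,1)$. The average SNRs satisfy
\begin{equation}\label{pathloss}
\beta^{-1}(1+D_{ij})^{-\alpha}\le\Lambda_{ij}\le\beta(1+D_{ij})^{-\alpha}.
\end{equation}
The fading is constant over consecutive blocks of $T\in\{2,3,\dots,\infty\}$ symbols. It is independent across blocks and across unordered pairs of nodes. The two directions of a link may be either independent or equal. We allow $\beta$ to be polylogarithmic in $n$. With cells of side $\Theta(\sqrt{\ln N})$, this covers, with high probability, a uniformly random deployment over area $N$ with gains of order $(1+\text{distance})^{-\alpha}$.

In a \emph{protocol}, each node's actions and final output are arbitrary measurable functions of its loss, its past receptions and a shared random seed. The protocol may depend on all positions and all $\Lambda_{ij}$. The fading is not given to any node. We now describe POTA-GD, in which all box sides are powers of two.

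\subsection{Preamble-based Encoding}
Let $G=1000\ln n$, and let $s_{\rm b}$ be the least power of two with $s_{\rm b}^2\ge G$. The basic operation is an \emph{$(s,r)$-hop}, where $s_{\rm b}\le s\le r/2$. It divides the array into \emph{tiles}, which are either the $r$-boxes or their translates by $(r/2,r/2)$. One quadrant is selected, the same in all tiles, and its lower-left $s$-box is the \emph{source} of the tile. A boundary tile with no source stays idle. The nodes of each source know a common sign, which the hop delivers to the whole tile.

Each source multiplies its sign by a fresh random sign from the seed, obtaining $b\in\{\pm1\}$. One node in each of its cells then transmits
\begin{equation}\label{shot}
(\underbrace{1,\dots,1}_{p},\ \underbrace{b,\dots,b}_{q}).
\end{equation}
We call this a \emph{shot}. Its two parts must lie in one coherence block, but need not be adjacent. It is repeated in $t$ distinct blocks. When $p=q$, the two possible sequences are orthogonal preambles.

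\subsection{Transmission and pilot reuse}
Tiles are colored by their coordinates modulo an integer $Q\lesssim1$, and the $Q^2$ colors take turns. A \emph{pattern} is a choice of $s$, $r$, translate, quadrant and color. There are $\Pi\lesssim1$ patterns.

The first part of \eqref{shot} depends only on the pattern, so it can be sent once and stored. Given a training length $\Theta\in[1,T]$, each coherence block begins with $p_0=\lfloor\Theta/(2\Pi)\rfloor$ pilot symbols for each pattern. This leaves $T'\ge\max\{2,T/2\}$ symbols of the block. Define
\[
a=\frac{s^2}{\beta r^\alpha},\qquad p^*=\Big\lceil\frac{\sqrt G}{sa}\Big\rceil,\qquad\varphi=\min\{1,p_0a\}.
\]
A hop uses the stored pilots if $p^*\le p_0$, and otherwise sends both parts itself:
\begin{align}
\text{trained mode:}\quad&p=p_0,\quad q=\lceil G/(s^2a\varphi)\rceil,\quad t=1;\label{trained}\\
\text{untrained mode:}\quad&p=q=\min\{p^*,\lfloor T'/2\rfloor\},\quad t=\lceil(p^*/p)^2\rceil.\label{untrained}
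\end{align}

\subsection{Pooled Over-the-Air Consensus}
In each cell of an active tile outside its source, one node $i$ sums its samples over the two parts of a shot, obtaining $u_i$ and $u_i'$. It forms the \emph{vote}
\begin{equation}\label{vote}
\operatorname{sign}\operatorname{Re}(\bar u_iu_i')=\operatorname{sign}\big(|u_i+u_i'|^2-|u_i-u_i'|^2\big).
\end{equation}
In the untrained mode this compares the energies on two orthogonal preambles, which are the measurements used in \cite{Source}. A single vote may be almost a fair coin. Each $s$-box therefore adds all its votes and takes the sign of the total as its estimate of $b$.

The addition is recursive. In the task $\Sum(r)$, each node starts with an $O(\ln n)$-bit integer, called a \emph{word}, and must learn the exact sum over its $r$-box. All boxes work in parallel. Algorithm~1 uses a scale ratio $B$, a power of two.

\medskip\noindent\textbf{Algorithm 1}: $\Sum(r)$.
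\begin{enumerate}
\item If $r=s_{\rm b}$, exchange all words in the box by on--off signaling (Appendix~\ref{upper}, Step~1) and stop.
\item Set $s=\max\{s_{\rm b},r/B\}$ and run $\Sum(s)$.
\item For $r'=2s,4s,\dots,r$: the four quadrants of each $r'$-box announce their sums bit by bit through $(s,r')$-hops, and every node adds them. Each hop calls $\Sum(s)$ once to count its votes.
\end{enumerate}

\subsection{Optimization state update}
All nodes start from $\mathbf w=\mathbf 0$. In each iteration, node $i$ rounds $\nabla f_i(\mathbf w)$ to a fixed-point vector $\mathbf g_i$ of $d$ words, and all nodes apply
\begin{equation}\label{update}
\mathbf w\leftarrow\mathbf w-\frac1{LN}\sum_{i=1}^N\mathbf g_i,
\end{equation}
where $L$ is the smoothness constant. To obtain the vector sum, boxes act as the processors of a mesh whose edges are hops (Appendix~\ref{upper}, Step~4).

Besides the model parameters, a node needs its cell, its index within that cell, a common clock and the seed. It needs none of the $\Lambda_{ij}$. Unlike NCOTA-DGD, the algorithm follows a schedule, which is fixed in advance.

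\section{Latency Analysis}\label{analysis}
\begin{assumption}\label{losses}
Every $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\|\nabla f_i(\mathbf0)\|\le\mu R$.
\end{assumption}
It follows that $\|\mathbf w^*\|\le R$. Let $K^*$ be the least number of symbols in which some protocol achieves
\[
\mathbb P\big(\|\hat{\mathbf w}_i-\mathbf w^*\|\le\varepsilon R\ \text{ for all }i\big)\ge2/3
\]
for all losses that satisfy Assumption~\ref{losses}.

\begin{theorem}\label{main}
Fix $\alpha\ge2$, $L/\mu$ and $c\ge1$. There is a constant $C$ such that the following holds for all large $n$. For every network with $\beta\le(\ln n)^c$, every $T\in\{2,3,\dots,\infty\}$, every $1\le d\le n^2$ and every $n^{-c}\le\varepsilon\le1/100$,
\begin{equation}\label{law}
\frac{d+\Phi}{(\ln n)^C}\ \le\ K^*\ \le\ (d+\Phi)\,e^{C\sqrt{\ln n\,\ln\ln n}},
\end{equation}
with $\Phi$ as in \eqref{Phi}. POTA-GD attains the upper bound with failure probability at most $1/n$. The exponential factor can be replaced by $(\ln n)^C$ if $\alpha>4$, or if $\alpha>3$ and $T\le(\ln n)^c$.
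\end{theorem}

To interpret $\Phi$, and for use in the proofs, set
\begin{equation}\label{tau}
\Theta=\min\{T,\Phi\},\qquad\tau(s)=\max\{1,\ s^{\alpha-4},\ s^{2\alpha-6}/\Theta\}.
\end{equation}
The function $\tau$ is nondecreasing on $[1,\infty)$, since each of its terms is either nondecreasing or at most $1$. For every admissible $s$, one of the four terms in \eqref{Phi} is at least $\Phi$. At a minimizer, all four are at most $\Phi$. Hence
\begin{equation}\label{fixed}
\Phi=\min_{1\le s\le n/\sqrt d}\ \frac ns\,\tau(s),\qquad\sqrt d\le\Phi\le n.
\end{equation}

Informally, $\tau(s)$ is the time needed to pass one bit between neighboring $s$-boxes. A typical receiver sees an SNR of $a\approx s^{2-\alpha}$, and a pilot of length $\Theta$ reveals a fraction $\min\{1,\Theta a\}$ of its channel energy. The $s^2$ receivers together thus gain about $s^2a\min\{1,\Theta a\}$ nats per symbol. Training can last no longer than the coherence time or the protocol, which explains $\Theta$. Crossing the network takes $n/s$ hops, and carrying $d$ coordinates at once takes $(n/s)^2\ge d$ boxes. The theorem shows that no other use of the channel improves this exponent.

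\begin{corollary}\label{energy}
Suppose that $T\le(\ln n)^c$, or that $\alpha\le7/2$ and $d\le(\ln n)^c$. Then the upper bound in \eqref{law} is attained with no stored pilots, by receivers that only measure energies.
\end{corollary}

\section{Evaluation of the Scaling Law}\label{eval}
This section evaluates \eqref{Phi} analytically. Table~\ref{table} collects the exponents.

\emph{Fast fading}: For bounded $T$, $\tau(s)$ is of order $s^{(2\alpha-6)^+}$. Then \eqref{fixed} gives
\[
K^*=N^{o(1)}\Big[d+\sqrt d\,(N/d)^{\min\{(\alpha-3)^+,\,1/2\}}\Big].
\]
For fixed $d$, this case includes the channel model of \cite{Source}, whose slots have $d+1$ symbols. Its per-slot energy constraint differs from a peak constraint by a constant factor, which $\beta$ absorbs. The hop diameter can then be beaten by a polynomial factor exactly when $\alpha<7/2$.

\emph{Static unknown channels}: Let $T=\infty$, fix $d$ and write $s=n^\sigma$. The exponent of $n$ in $\Phi$ is
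\[
\min_{0\le\sigma\le1}\max\Big\{1-\sigma,\ 1+(\alpha-5)\sigma,\ \frac{1+(2\alpha-7)\sigma}2\Big\}.
\]
A minimizer is $\sigma=1$ for $\alpha\le7/2$, $\sigma=1/(2\alpha-5)$ on $[7/2,4]$, $\sigma=1/3$ on $[4,5]$, and $\sigma=0$ for $\alpha\ge5$. In the two middle ranges, POTA-GD trains all its long hops in parallel and then crosses them in sequence.

\begin{table}[h]
\centering
\caption{Exponents of $n\approx\sqrt N$ for fixed $d$.}\label{table}
\begin{tabular}{lccccc}
\toprule
Range of $\alpha$&$[2,3]$&$[3,7/2]$&$[7/2,4]$&$[4,5]$&$[5,\infty)$\\
\midrule
$K^*$, bounded $T$&$0$&$2\alpha-6$&$1$&$1$&$1$\\
$K^*$, $T=\infty$&$0$&$\alpha-3$&$\frac{2\alpha-6}{2\alpha-5}$&$\frac{\alpha-2}3$&$1$\\
Lower bound on $1/(1-\rho_2)$&$\alpha-2$&$\alpha-2$&$\alpha-2$&$2$&$2$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Comparison with pathloss mixing}: Let $1-\rho_2$ be the spectral gap of the NCOTA-DGD mixing matrix, with half of the nodes in each slot. The weights between the slots are $\Lambda_{ij}/\Lambda^*$, where the largest row sum $\Lambda^*$ satisfies $1\lesssim\Lambda^*\lesssim1$. Using the column index as a test vector gives
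\[
1-\rho_2\lesssim n^{-2}\sum_{D=1}^nD^{3-\alpha}\lesssim n^{-\min\{\alpha-2,2\}}.
\]
At $\alpha=3$, the relaxation time $1/(1-\rho_2)$ is therefore at least about $\sqrt N$, whereas $K^*=N^{o(1)}$.

Comparison with the complete bipartite graph also gives $1-\rho_2\gtrsim n^{2-\alpha}$. For $2\le\alpha\le4$, accelerated gossip with noiseless mixing \cite{Scaman} would thus take about $(1-\rho_2)^{-1/2}\approx n^{\alpha/2-1}$ rounds. Under fast fading, POTA-GD is polynomially faster than this for $2<\alpha<10/3$, while no protocol can match it for $10/3<\alpha<4$.

\section{Conclusions}\label{concl}
We found the optimal latency exponent of decentralized learning without prior CSI, jointly in the network size, dimension, coherence time and pathloss exponent. In general it is given by neither the hop diameter nor the spectral gap. Corollary~\ref{energy} confirms, in the regimes that it covers, the premise of \cite{Source} that CSI is not worth acquiring.

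The result is asymptotic. Its lower-order factors are large and are not determined, and we make no claim about speed at practical network sizes. The model also assumes synchronized nodes, independent fading across pairs and negligible propagation delay. Whether the same latency is attainable without location knowledge remains open.

\appendices
\section{Proof of the Upper Bound and of Corollary~\ref{energy}}\label{upper}
Take $\Theta$ as in \eqref{tau}. We analyze an ideal execution in which every decoding error is corrected immediately. The real execution agrees with it up to the first error. We bound each bad event by $n^{-10}$. The schedule has $n^{2+o(1)}$ symbols, so there are fewer than $n^9$ such events, and a union bound gives the claimed failure probability. We count only the symbols outside the stored pilots. Including those pilots at most doubles the count and adds $\Theta\le\Phi$.

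Suppose that each tile of one color has at most $M_0$ transmitters. The $l$th ring of such tiles around a given one has at most $8l$ tiles, at distance at least $Qlr/2$. For $Q\ge2$, the gains from other tiles to a node $i$ thus sum to
\begin{equation}\label{interference}
I_i\le M_0\beta\sum_{l=1}^n8l(Qlr/2)^{-\alpha}\le\frac{32\beta^2(1+\ln n)}{Q^2}\cdot\frac{M_0}{\beta r^\alpha}.
\end{equation}

\emph{Step 1: the base case.} Use the $s_{\rm b}$-boxes as tiles, colored as before. Within a tile all gains are at least $g=s_{\rm b}^{-\alpha}/\beta$. Its nodes take turns of $q=\lceil C_0g^{-2}\ln n\rceil$ symbols, with $C_0$ a large constant. During its turn a node is either off, or on and sending fresh random signs. A listener \emph{detects} the turn if its average received energy exceeds $1+g/8$.

Outside bad events, $|h_{ij}^k|^2\le10\Lambda_{ij}\ln n$ throughout. Condition on the fading and on which nodes are on. Hoeffding's inequality for the signs bounds each interference sample by $O(\sqrt{I_i}\ln n)$. By \eqref{interference} with $M_0=1$, some $Q\lesssim1$ makes this at most $\sqrt g/10$. We also take $Q^2\ge64\beta^2(1+\ln n)$.

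Let $A$ be the root-mean-square amplitude of the noiseless received signal over a turn. This signal is independent of the noise in that turn. By Gaussian and chi-square tail bounds, outside a bad event the average received energy is within $A\sqrt g/50+g/100$ of $1+A^2$. An off turn has $A\le\sqrt g/10$ and is not detected. Call a link \emph{good} in a turn if the average of $|h_{ij}^k|^2$ is at least $g/2$. An on turn over a good link has $A\ge\sqrt g/2$ and is detected. That average has mean $\Lambda_{ij}\ge g$ and second moment at most $2\Lambda_{ij}^2$. By the Paley--Zygmund inequality, a link is good with probability at least $1/8$.

To announce a bit, node $j$ is on in its turn if and only if the bit is $1$. Every other node then takes a turn, and is on if it detected $j$. A node outputs $1$ if it detected any turn. A bit $0$ is thus received correctly. A bit $1$ reaches node $i$ if some two-link route from $j$ to $i$ is good. There are at least $s_{\rm b}^2-2$ such routes, with no link in common, so all fail with probability at most $(63/64)^{G-2}\le n^{-10}$. Writing $S(r)$ for the duration of $\Sum(r)$, we obtain $S(s_{\rm b})\lesssim1$.

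\emph{Step 2: one hop.} The fresh scrambling signs make the symbols $b$ of a hop independent of all fading and noise, including the stored pilots. Condition on these symbols. For a voter $i$, let $a_i\ge a$ be the sum of the gains from its source. By \eqref{interference} with $M_0=s^2$, we have $I_i\le a/2$.

The variables $u_i/\sqrt p$ and $u_i'/\sqrt q$ are jointly circular Gaussian, with variances $1+p(a_i+I_i)$ and $1+q(a_i+I_i)$. Their covariance is real, and its product with the symbol $b$ of the source is at least $\sqrt{pq}(a_i-I_i)$. Their correlation coefficient $\varrho_i$ therefore satisfies
\[
b\varrho_i\ge\frac{\sqrt{pq}\,a_i/2}{\sqrt{(1+\frac32pa_i)(1+\frac32qa_i)}}\ge\frac15\sqrt{\min\{1,pa\}\min\{1,qa\}}.
\]
After scaling both variables to unit variance, the squared moduli of their sum and difference are independent exponentials with means $2(1\pm\varrho_i)$. Hence the vote \eqref{vote} has mean $\varrho_i$. Different voters use different links, and different shots use different blocks. The $ts^2$ votes of a box are thus independent. By Hoeffding's inequality, the box errs with probability at most $e^{-G/50}\le n^{-10}$, provided that
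\begin{equation}\label{condition}
ts^2\min\{1,pa\}\min\{1,qa\}\ge G.
\end{equation}

We check \eqref{condition} in both modes, using $\min\{1,p^*a\}\ge\sqrt G/s$.
\begin{itemize}
\item In the trained mode, $\varphi\ge\sqrt G/s$, so $G/(s^2\varphi)\le\varphi\le1$. This gives $q\le p_0\le T'$ and $\min\{1,qa\}\ge G/(s^2\varphi)$, hence \eqref{condition}. Since $p_0\ge1$, we have $p_0\ge\Theta/(4\Pi)$, and so $q\lesssim1+1/(s^2a)+1/(\Theta s^2a^2)$.
\item In the untrained mode, $\min\{1,pa\}\ge(p/p^*)\sqrt G/s$, which gives \eqref{condition}. The duration is $O(p^*+p^{*2}/T)$. This mode is used when $p^*\ge p_0+1\ge\Theta/(2\Pi)$, so the duration is $\lesssim p^{*2}/\Theta\lesssim1+1/(\Theta s^2a^2)$.
\end{itemize}
Waiting for a new block when a shot does not fit costs only a constant factor. Substituting $a$, the transmissions of an $(s,r)$-hop take
\begin{equation}\label{hop}
\lesssim1+\frac{r^\alpha}{s^4}+\frac{r^{2\alpha}}{\Theta s^6}\le3(r/s)^6\tau(r)
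\end{equation}
symbols. Counting the votes takes a further $S(s)$.

\emph{Step 3: scalar sums.} Every recursive call receives either the original words or vote counts bounded by a fixed power of $n$. Word lengths therefore stay $O(\ln n)$. Algorithm~1 makes $O(\ln^2n)$ hops, so for some $2\le\lambda\lesssim1$ that does not depend on $B$,
\[
S(r)\le\lambda\big[S(\max\{s_{\rm b},r/B\})+B^6\tau(r)\big].
\]
With $H=\lceil\log_B(r/s_{\rm b})\rceil$, this yields
\begin{equation}\label{unroll}
S(r)\le\lambda^HS(s_{\rm b})+B^6\sum_{l=0}^{H-1}\lambda^{l+1}\tau(r/B^l).
\end{equation}
Choosing $\ln B$ of order $\sqrt{\ln n\ln\ln n}$ gives $S(r)\le\Xi\,\tau(r)$, with $\Xi=e^{O(\sqrt{\ln n\ln\ln n})}$.

In the two special cases of the theorem, $\tau(s)\lesssim(s/r)^\zeta\tau(r)$ for all $1\le s\le r$. Here $\zeta=\alpha-4$ in the first case and $\zeta=2\alpha-6$ in the second. Choose $B\lesssim1$ with $B^\zeta\ge\lambda$. Then $\lambda^l\le\lambda^l\tau(r/B^l)\lesssim\tau(r)$ for $l<H$, so \eqref{unroll} allows $\Xi\lesssim1$.

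\emph{Step 4: vector sums.} In a \emph{mesh step at scale $u$}, every $u$-box sends a word to each of its four neighbors. Neighboring $u$-boxes share a tile in one of the two tilings with $r=2u$. A mesh step therefore takes $O(\ln n)$ hops and $\lesssim\Xi\tau(u)$ symbols. If $l$ boxes in a line hold one word each, they all learn all these words in $l$ steps. We call this an \emph{exchange}. On an $l\times l$ mesh, a sum of $d$-word vectors can be computed and delivered to all boxes in $O(d+l)$ steps, by pipelining the coordinates up and down a spanning tree.

Let $M$ be the least power of two with $M^2\ge d$. If $Ms_{\rm b}>n$, pipelining on the whole mesh at scale $s_{\rm b}$ takes $O(d)$ steps, which suffices. Otherwise, rounding a minimizer of \eqref{fixed} gives a power of two $s\in[s_{\rm b},n/M]$ with $(n/s)\tau(s)\lesssim\Phi$.

Pad the vectors with zeros and index their coordinates by $\{0,\dots,M-1\}^2$. Say that the data are \emph{spread at scale $u$} if, in each $Mu$-box, the $u$-box at position $(x,y)$ knows coordinate $(x,y)$ of the sum over that $Mu$-box. The sum is computed as follows.
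\begin{enumerate}
\item Run $\Sum(s_{\rm b})$ on each coordinate, then pipeline within each $Ms_{\rm b}$-box. This spreads the data at scale $s_{\rm b}$ in $\lesssim\Xi d$ symbols.
\item Pass from scale $u$ to $2u$ until scale $s$ is reached. Each $2Mu$-box is a $2M\times2M$ mesh. After a row exchange, box $(x,y)$ adds the two words of its row for coordinate $(\lfloor x/2\rfloor,y\bmod M)$. After a column exchange of these results, it adds the two words for $(\lfloor x/2\rfloor,\lfloor y/2\rfloor)$. This takes $O(M)$ steps.
\item At scale $s$, exchange along the full rows and then along the full columns. Each time, a box adds the words for its own coordinate. After $O(n/s)$ steps it knows the global sum of that coordinate.
\item Return from scale $2u$ to $u$ by a row and a column exchange, selecting words instead of adding them. At scale $s_{\rm b}$, pipeline once more to deliver all coordinates to all nodes.
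\end{enumerate}
Since $M\le n/s$ and $\tau$ is nondecreasing, the total is $\lesssim\Xi(d+\Phi)$ symbols.

\emph{Step 5: optimization.} One sum gives $N$. Round the gradient coordinates to multiples of $\mu\varepsilon R/\sqrt d$, so that $\|\mathbf g_i-\nabla f_i(\mathbf w)\|\le\mu\varepsilon R/2$. An exact gradient step of size $1/L$ contracts the distance to $\mathbf w^*$ by $1-\mu/L$. After $l$ updates \eqref{update}, therefore,
\[
\|\mathbf w-\mathbf w^*\|\le(1-\mu/L)^lR+\varepsilon R/2.
\]
All local gradients then have norm at most $4LR$, so $O(\ln n)$-bit words suffice. Taking $l=\lceil(L/\mu)\ln(2/\varepsilon)\rceil\lesssim1$ proves the upper bound. \hfill$\square$

\begin{proof}[Proof of Corollary~\ref{energy}]
Omit the stored pilots and always use \eqref{untrained}, with $T'=T$. Its duration $O(p^*+p^{*2}/T)$ satisfies the final bound in \eqref{hop}, with $\tau$ replaced by the nondecreasing function $\tau_0(s)=\max\{1,s^{\alpha-3},s^{2\alpha-6}/T\}$. If $T\lesssim1$, then $\tau_0\lesssim\tau$ and the proof above applies. If $\alpha\le7/2$, all four terms of \eqref{Phi} are nonincreasing in $s$, so $\Phi\ge\tau_0(n)$. For $d\lesssim1$, it then suffices to run $\Sum(n)$ on each coordinate.
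\end{proof}

\section{Proof of the Lower Bound}\label{lower}
We split the network into subchannels of different ranges, each of which carries little information per symbol. Those of intermediate range behave as if they were erased most of the time, which limits the speed of information. Those of long range must then carry the data across a cut that moves at this speed. Three lemmas are proved at the end of the Appendix.

Fix a successful protocol of length $K$. We let nodes listen while they transmit, which can only help.

\emph{Step 1: a hard instance.} By symmetry, assume that columns $1,\dots,n/2$ hold a fraction $\phi\ge1/2$ of the nodes. Draw $\mathbf c$ uniformly from the ball of radius $R$. Give these nodes the loss $\frac\mu2\|\mathbf w-\mathbf c\|^2$, and give the others $\frac\mu2\|\mathbf w\|^2$. Then $\mathbf w^*=\phi\mathbf c$. Fix a node $o$ in column $n$, and let $\mathcal E$ be the event $\|\hat{\mathbf w}_o-\phi\mathbf c\|\le\varepsilon R$.

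If $\mathbf c$ is uniform and independent of $\hat{\mathbf w}_o$ under a law $\mathbb Q$, then $\mathbb Q(\mathcal E)\le(2\varepsilon)^d\le50^{-d}$. For any law with $\mathbb P(\mathcal E)\ge1/2$, data processing gives
\begin{equation}\label{fano}
\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\tfrac d2\ln50-\ln2\ge d.
\end{equation}
In particular, the mutual information between $\mathbf c$ and $\hat{\mathbf w}_o$ is at least $d$. Also, $\mathbb E|y_{o,k}|^2\le1+\mathbb E(\sum_j|h^k_{oj}|)^2\le1+\beta N^2$. Because the noise is fresh, each symbol gives node $o$ at most $\ln(1+\beta N^2)$ nats. Hence $K\gtrsim d$.

It remains to show $K\gtrsim\Phi$. Suppose that $K\le\Phi/(\ln n)^C$ for a large constant $C$.

\emph{Step 2: splitting the channel.} Set
\[
J=4\log_2n,\quad m=6J\log_2n,\quad\eta=\frac1{2400m^3},\quad\gamma=\frac{6\ln n}\eta,\quad v=\frac n\Phi,\quad V=\lceil\kappa(\gamma+1)^2v\rceil.
\]
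The factor $1\le\kappa\lesssim1$ is specified in Step~3 and does not depend on $V$. Thus $v<V\lesssim v$. Let $s_\ell=Vm^\ell$. If $s_1>n/(10\sqrt d)$, then $\Phi\lesssim\sqrt d$ and Step~1 already proves the claim. Otherwise, let $\ell^*\ge1$ be the largest index with $s\triangleq s_{\ell^*}\le n/(10\sqrt d)$. By \eqref{fixed} and the monotonicity of $\tau$,
\begin{equation}\label{speed}
s>\frac n{10m\sqrt d},\qquad\tau(s_\ell)\ge\frac{\min\{s_\ell,s\}}v>1\quad\text{for all }\ell.
\end{equation}

A link has level $0$ if $D_{ij}\le s_0$, and level $\ell\ge1$ if $s_{\ell-1}<D_{ij}\le s_\ell$. There are at most $\log_2n$ positive levels. The ends of a level-$\ell$ link lie in $s_\ell$-boxes that coincide or touch, possibly at a corner. For $\ell\ge1$, a \emph{bundle} consists of the nodes of such an unordered pair of boxes, together with the level-$\ell$ links between them in both directions. A bundle has diameter at most $2s_\ell$, and a node belongs to at most $9$ bundles per level.

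Split each noise sample into $1+9\log_2n$ independent parts of equal variance. Assign one part to each bundle of the node, and the rest to level $0$. Give the node the resulting outputs separately. It recovers $y_{i,k}$ by adding them. After scaling, a level-$\ell$ bundle is a channel
\begin{equation}\label{bundle}
\mathbf y_k=\mathbf H\mathbf x_k+\mathbf z_k,\qquad\mathbf z_k\sim\CN(\mathbf0,\mathbf I_\nu),\qquad\nu\le2\beta s_\ell^2,
\end{equation}
whose matrix entries have variance at most $g=(1+9\log_2n)\beta m^\alpha s_\ell^{-\alpha}$. Different bundles have independent fading and noise.

\emph{Step 3: averaging over the unknown fading.} Let $\mathcal F_k$ be generated by $\mathbf c$, the seed, the level-$0$ fading and all outputs before symbol $k$. By Lemma~\ref{learning}, given $\mathcal F_k$ the bundle outputs are independent, with laws $\CN(\hat{\mathbf y}_k,\mathbf I+\boldsymbol\Delta_k)$. Each law depends only on that bundle's inputs up to $k$ and its outputs before $k$. We call a sampling rule with this property a \emph{causal kernel}, and regard the bundle outputs as generated by these kernels.

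We have $\nu^2g\lesssim s_\ell^{4-\alpha}$ and $\nu^3g^2\lesssim s_\ell^{6-2\alpha}\le s_\ell^{4-\alpha}$. There are at most $n^4$ pairs of a bundle and a symbol. Lemma~\ref{learning} therefore gives a $\kappa\lesssim1$ such that, with probability $1-o(1)$, all of them satisfy
\begin{equation}\label{weak}
\|\hat{\mathbf y}_k\|^2+\|\boldsymbol\Delta_k\|_F^2\le\kappa\min\{s_\ell^{4-\alpha},\Theta s_\ell^{6-2\alpha}\}\le\frac{\kappa v}{\min\{s_\ell,s\}}.
\end{equation}
The second inequality follows from \eqref{speed}. Modify each kernel to output pure noise $\CN(\mathbf0,\mathbf I)$ whenever the first inequality would fail. The two processes can be coupled until the first failure, so the probability of $\mathcal E$ changes by $o(1)$. Now \eqref{weak} holds for \emph{every} history.

\emph{Step 4: erasures.} Divide time into \emph{level-$\ell$ windows} of $m^\ell$ symbols. For $1\le\ell<\ell^*$, a \emph{brick} is a level-$\ell$ bundle during one level-$\ell$ window. By \eqref{weak}, the bound per symbol times the length of the window is at most $\kappa v/V\le(\gamma+1)^{-2}$. Lemma~\ref{erasure} thus applies with $\delta=en^{-6}$. The likelihood ratio $Z$ of a brick against pure noise satisfies, pointwise,
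\begin{equation}\label{mixture}
Z\le(1+\delta)\big[(1-\eta')+\eta'Z'\big],\qquad\eta'\le2\eta,
\end{equation}
where $Z'$ is the likelihood ratio of another causal kernel for that bundle.

The joint density of all outputs is the product of the kernel densities. Apply \eqref{mixture} to each of the at most $n^4$ bricks and expand the product. Up to a factor $(1+\delta)^{n^4}=1+o(1)$, the law is then dominated by that of the following experiment. Before the protocol starts, each brick is declared \emph{open} independently with probability $\eta'$. An open brick uses the kernel of $Z'$, and a closed brick outputs pure noise.

Call the configuration \emph{sparse} if the following holds for each $1\le\ell<\ell^*$, each cell and each level-$(\ell+1)$ window: at most $J$ open level-$\ell$ bricks in that window have a node within distance $3s_{\ell+1}$ of that cell. Each condition involves at most $9m(6m+2)^2\le576m^3$ bricks. It fails with probability at most $(576m^3\cdot2\eta)^J\le n^{-4}$. There are at most $n^3\log_2n$ conditions, so the configuration is sparse with probability $1-o(1)$.

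Since $\mathcal E$ originally had probability at least $2/3$, we can fix a sparse configuration whose law $\mathbb P$ has $\mathbb P(\mathcal E)\ge1/2$.

\emph{Step 5: a moving cut.} Call a bundle \emph{long} if its level is at least $\ell^*$. Number the level-$\ell^*$ windows $w=0,1,\dots$. Each has $s/V$ symbols. Let $\xi_w=n/2+2sw$. Define $\mathbb Q$ from $\mathbb P$ by \emph{muting}, during window $w$, every long bundle whose boxes meet the columns $[\xi_w,\xi_{w+1}]$. A muted bundle outputs pure noise.

Under $\mathbb Q$, call the nodes of the left half \emph{reached} at the start. In each symbol, a node becomes reached if it is within distance $s_0$ of a reached node, or shares with one an open brick or an unmuted long bundle. Realize each kernel using its own independent randomness. By induction on time, the history of an unreached node is a function of variables that are jointly independent of $\mathbf c$. Indeed, each of its new outputs is either pure noise or generated from the histories of unreached nodes.

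We claim that, at the start of window $w$, all reached nodes lie in columns at most $\xi_w$. This is true for $w=0$. During window $w$, an unmuted long bundle lies entirely to the left of $\xi_w$ or entirely to the right of $\xi_{w+1}$. Consider a chain of nodes that reach one another during this window. It starts in a column at most $\xi_w$, and is again in such a column after each use of a long bundle on the left. Between these uses it moves at most $2s$, by Lemma~\ref{cone}. It therefore never passes $\xi_{w+1}$ and never enters a long bundle on the right. This proves the claim.

For large $C$ we have $KV\le n/8$. At time $K$, all reached nodes then lie in columns at most
\[
\frac n2+2s\lceil KV/s\rceil\le\frac n2+\frac n4+\frac n5<n.
\]
Thus $\hat{\mathbf w}_o$ is independent of $\mathbf c$ under $\mathbb Q$, and \eqref{fano} applies.

On the other hand, at each long level at most $8n/s$ boxes meet the muted columns. At most $72(n/s)\log_2n$ bundles are therefore muted at any time. By \eqref{weak}, each contributes a divergence per symbol of
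\[
\|\hat{\mathbf y}_k\|^2+\operatorname{tr}\boldsymbol\Delta_k-\ln\det(\mathbf I+\boldsymbol\Delta_k)\le\|\hat{\mathbf y}_k\|^2+\|\boldsymbol\Delta_k\|_F^2\le\kappa v/s.
\]
All other kernels are the same under $\mathbb P$ and $\mathbb Q$. The chain rule and \eqref{speed} give
\[
\mathrm{KL}(\mathbb P\|\mathbb Q)\le72K\kappa\frac{nv}{s^2}\log_2n\le7200\,\kappa m^2(\log_2n)\,\frac K\Phi\,d<d
\]
for large $C$. This contradicts \eqref{fano} and completes the proof of Theorem~\ref{main}. \hfill$\square$

\begin{lemma}[Limits of adaptive training]\label{learning}
Given $\mathcal F_k$, the outputs of the bundles \eqref{bundle} are independent, with laws $\CN(\hat{\mathbf y}_k,\mathbf I+\boldsymbol\Delta_k)$ that are causal kernels. Always, $\boldsymbol\Delta_k\succeq\mathbf0$ and $\|\boldsymbol\Delta_k\|_F^2\le4\nu^3g^2$. For each bundle and each $k\le K$, with probability at least $1-n^{-10}$,
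\[
\|\hat{\mathbf y}_k\|^2\le8\nu(9\nu+10\ln n)\min\{g,\,2\nu\Theta g^2\}.
\]
\end{lemma}
\begin{proof}
List the independent entries of $\mathbf H$ in the current block as $\mathbf h\sim\CN(\mathbf0,\mathbf C)$, with $\mathbf C\preceq g\mathbf I$. Each appears at most twice in $\mathbf H$, so $\|\mathbf H\|_F^2\le2\|\mathbf h\|^2$. Write $\mathbf H\mathbf x_k=\mathbf X_k\mathbf h$. Since $\|\mathbf x_k\|^2\le\nu$, we have $\|\mathbf X_k\|^2\le2\nu$.

The inputs at time $k$ are $\mathcal F_k$-measurable. The likelihood of the history, as a function of the fading, therefore factors over bundles and blocks. By Bayes' rule, the posteriors are independent across bundles and equal to $\CN(\hat{\mathbf h}_k,\mathbf C_k)$, where
\[
\mathbf C_k=(\mathbf C^{-1}+\mathbf A_k)^{-1},\qquad\mathbf A_k=\sum_l\mathbf X_l^{\mathrm H}\mathbf X_l,\qquad\hat{\mathbf h}_k=\mathbf C_k\sum_l\mathbf X_l^{\mathrm H}\mathbf y_l.
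\]
The sums run over the earlier symbols of the block, of which there are at most $\min\{T,K\}\le\Theta$. Let $\hat{\mathbf H}_k$ be the matrix with entries $\hat{\mathbf h}_k$. Then $\hat{\mathbf y}_k=\hat{\mathbf H}_k\mathbf x_k$ and $\boldsymbol\Delta_k=\mathbf X_k\mathbf C_k\mathbf X_k^{\mathrm H}\preceq2\nu g\mathbf I$. This proves all but the last claim.

Since $\|\mathbf A_k\|\le2\nu\Theta$,
\[
\mathbf C-\mathbf C_k=\mathbf C^{1/2}\big[\mathbf I-(\mathbf I+\mathbf C^{1/2}\mathbf A_k\mathbf C^{1/2})^{-1}\big]\mathbf C^{1/2}\preceq\sigma^2\mathbf I,\qquad\sigma^2\triangleq\min\{g,2\nu\Theta g^2\}.
\]
Fix unit vectors $\mathbf a,\mathbf b\in\mathbb C^\nu$, and write $\mathbf a^{\mathrm H}\mathbf H\mathbf b=\mathbf e^{\mathrm H}\mathbf h$ with $\|\mathbf e\|^2\le2$. Within the block, $\operatorname{Re}(\mathbf e^{\mathrm H}\hat{\mathbf h}_k)$ is a martingale started at zero. Its increments are conditionally Gaussian, with predictable variances $\frac12\mathbf e^{\mathrm H}(\mathbf C_l-\mathbf C_{l+1})\mathbf e$ that sum to at most $\sigma^2$. It therefore exceeds $x>0$ with probability at most $e^{-x^2/(2\sigma^2)}$.

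The unit sphere of $\mathbb C^\nu$ has a $1/4$-net of size at most $9^{2\nu}$. The norm $\|\hat{\mathbf H}_k\|$ is at most twice the maximum of $\operatorname{Re}(\mathbf a^{\mathrm H}\hat{\mathbf H}_k\mathbf b)$ over pairs from this net. Since $9^4<e^9$, a union bound gives $\|\hat{\mathbf H}_k\|^2\le8\sigma^2(9\nu+10\ln n)$ with probability at least $1-n^{-10}$. Multiplying by $\|\mathbf x_k\|^2\le\nu$ completes the proof.
\end{proof}

\begin{lemma}[Weak kernels are mostly erasures]\label{erasure}
Let $0<\eta<1$ and $\gamma>0$. Suppose that a causal kernel outputs $\CN(\hat{\mathbf y}_k,\mathbf I+\boldsymbol\Delta_k)$ for at most $W$ symbols, and that for every history
\[
\boldsymbol\Delta_k\succeq\mathbf0,\qquad\|\hat{\mathbf y}_k\|^2+\|\boldsymbol\Delta_k\|_F^2\le\frac1{W(\gamma+1)^2}.
\]
Put $\delta=e^{1-\eta\gamma}$ and $\eta'=(\eta+\delta)/(1+\delta)$. Then its likelihood ratio $Z$ against pure noise satisfies $Z\le(1+\delta)[(1-\eta')+\eta'Z']$, where $Z'$ is the likelihood ratio of a causal kernel.
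\end{lemma}
\begin{proof}
Let $\chi_k$ be the likelihood ratio of symbol $k$, and let $Z_k=\chi_1\cdots\chi_k$. Let $\mathbb E_0$ denote integration of $\mathbf y_k$ against $\CN(\mathbf0,\mathbf I)$, with the history and the current input fixed. Let $a_j\ge0$ be the eigenvalues of $\boldsymbol\Delta_k$, and let $b_j$ be the coordinates of $\hat{\mathbf y}_k$ in its eigenbasis. A Gaussian integral gives
\[
\mathbb E_0\chi_k^{-\gamma}=\prod_j\frac{(1+a_j)^{\gamma+1}}{1+(\gamma+1)a_j}\exp\Big(\frac{\gamma(\gamma+1)|b_j|^2}{1+(\gamma+1)a_j}\Big)\le e^{(\gamma+1)^2\sum_j(a_j^2+|b_j|^2)}\le e^{1/W},
\]
where we used $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$. Define
\[
\bar Z_k=\prod_{l\le k}\frac{\chi_l^{-\gamma}}{\mathbb E_0\chi_l^{-\gamma}}\ge e^{-1}Z_k^{-\gamma},\qquad Z_k'=\frac{Z_k+\delta\bar Z_k-(1-\eta)}{\eta+\delta}.
\]
If $Z_k<1-\eta$, then $\delta\bar Z_k\ge e^{-\eta\gamma}(1-\eta)^{-\gamma}\ge1$. Hence $Z_k'>0$ in all cases. Moreover, $Z'_0=1$ and $\mathbb E_0Z'_k=Z'_{k-1}$. The ratios $Z_k'/Z'_{k-1}$ thus define a causal kernel. Finally,
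\[
Z_k\le Z_k+\delta\bar Z_k=(1-\eta)+(\eta+\delta)Z_k',
\]
which is the claimed inequality.
\end{proof}

\begin{lemma}[Speed limit]\label{cone}
Fix a sparse configuration. A \emph{path} is a sequence of nodes with one step per symbol, in which each step either has length at most $s_0$ or joins two nodes of a currently open brick. Within one level-$\ell^*$ window, a path stays within distance $2s_{\ell^*}$ of its start.
\end{lemma}
\begin{proof}
Let $A_\ell=(1+3J/m)^{\ell-1}$. For $\ell\le\ell^*$ we have $A_\ell\le e^{1/2}<2$. We show by induction that a path inside one level-$\ell$ window, using only bricks of levels below $\ell$, stays within $A_\ell s_\ell$ of its start. For $\ell=1$, it makes at most $m$ steps of length at most $s_0$, and $ms_0=s_1$.

Suppose that the statement holds for $\ell$ but fails for $\ell+1$. Stop a violating path when it first moves farther than $A_{\ell+1}s_{\ell+1}$. Its steps have length at most $2s_\ell$, so it stays within $3s_{\ell+1}$ of its start. By sparsity, it uses at most $J$ distinct level-$\ell$ bricks.

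Take its first step through a level-$\ell$ brick, and mark the stretch from that step to its last step through the same brick. Repeat on the rest of the path. This marks at most $J$ stretches, each with net displacement at most $2s_\ell$. The unmarked part consists of at most $J+1$ intervals. The boundaries of the level-$\ell$ windows cut these into at most $m+J$ pieces, and the induction hypothesis applies to each piece. The total displacement is therefore at most
\[
(m+J)A_\ell s_\ell+2Js_\ell\le(m+3J)A_\ell s_\ell=A_{\ell+1}s_{\ell+1},
\]
a contradiction.
\end{proof}

\end{document}
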